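# How Many Self-Improvements Can Be False? The Exact Cost of Discounting History on a Reused Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving system that reuses one benchmark can overfit it through its promotion decisions alone. The REUSE gate of Sun et al. (2026) prevents false promotions by dividing its error budget among all possible decision histories. Their lower bound does not cover pass/fail benchmarks, and it leaves open whether a much weaker correction would keep most promotions genuine. We determine the trade-off. Suppose the error budget of each comparison is raised to a power $c<1$, where $1/c$ is not an integer. On pass/fail benchmarks, the worst-case proportion of false promotions converges to exactly

$$1-2^{-\lfloor 1/c\rfloor}$$

as the number of promotions grows. Hence the exponent used by REUSE cannot be reduced, even if 49% false promotions are tolerated. On the other hand, any exponent above $1/2$ eventually keeps at least one of every two consecutive promotions genuine. For scores in $[0,1]$ this protection disappears, and the limit is 1 for every $c<1$. The lower bound comes from a proposer that runs a counter on overfitted parts of the benchmark. The upper bound comes from a sharp inequality for $r$ consecutive paired sign tests on the same data, which carry the evidence of $\lfloor\log_2r\rfloor+1$ independent tests.

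## 1 Introduction

In recursive self-improvement, a proposer suggests modifications of the current system and a gate decides which ones to keep. When the gate uses the same tasks in every round, its decisions reveal information about those tasks. Sun et al. (2026) account for this with REUSE, which tests each candidate at a level inversely proportional to the number of possible decision histories. With high probability, all of its promotions are genuine.

This correction is expensive. With $K$ candidates per round and $p$ promotions in $t$ rounds, the logarithm of the inverse test level is roughly $p\ln(Kt/p)$. The benchmark size needed to detect a given improvement is proportional to this quantity. Sun et al. prove a first-order lower bound at this scale (their Appendix A.7), but three questions remain.

- **Pass/fail scores.** Their attack accumulates a real-valued overfitted direction and then doubles it. A pass/fail system cannot pass a task twice, and they note that their bound does not cover the sign test used by REUSE. Is the correction necessary for that test?
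- **Proportion of errors.** Their attack produces one false promotion after many genuine ones, whereas their experiments report the proportion of false promotions. In ordinary multiple testing, controlling a proportion is much cheaper than excluding every error (Benjamini and Hochberg, 1995). Is that true here?
- **Partial corrections.** What guarantee survives if a gate pays only a fraction of the price?

In this paper, we answer all three by computing the worst-case proportion of false promotions as a function of the fraction paid. Our main contributions are:

- We show that this proportion is a staircase for pass/fail scores, taking the values $1/2,3/4,7/8,\ldots$. For bounded scores it jumps directly from 0 to 1 (Theorem 1).
- We determine, up to logarithmic factors, the largest probability that a chain of non-improving modifications passes all of its paired tests (Proposition 1). This bounds the length of runs of false promotions under arbitrary adaptive search (Theorem 2).
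- We construct a matching proposer that does not need to know the gate's thresholds and works against a general class of monotone gates (Theorem 3). Against a Bonferroni gate, it makes almost every promotion strictly harmful.

## 2 Methodology and Theoretical Guarantees

We describe the setting, state the results, and explain the main ideas. Appendix A contains the proofs.

### 2.1 Setting and objective

We use the model of Sun et al. (2026). A system $A$ has score $s(A,W)\in[0,1]$ on a task $W\sim Q$. Its population value is $V(A)=\mathbb E\,s(A,W)$, and $\Delta(B,A)=V(B)-V(A)$. Scores are *pass/fail* if they lie in $\{0,1\}$. The evaluation set $S=(W_1,\ldots,W_n)$ is an i.i.d. sample from $Q$.

In round $t$, the proposer submits $K$ candidates. The gate announces $y_t\in\{0,\ldots,K\}$, where $y_t=0$ keeps the incumbent and any other value names the promoted candidate. Promoting $B$ over $A$ is *false* if $\Delta(B,A)\le0$, *harmful* if $\Delta(B,A)<0$, and *genuine* if $\Delta(B,A)>0$.

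**Assumption 1 (Independent evaluation set).** The set $S$ is independent of the tuple $\xi$ formed by the initial system and the proposer's private data and randomness.

**Assumption 2 (Decision-only feedback).** The candidates of round $t$ are functions of $(\xi,y_1,\ldots,y_{t-1})$. For each fixed history, all scores are jointly measurable in $\xi$ and the task.

For a candidate $B$ and incumbent $A$, write $Z(W)=s(B,W)-s(A,W)$ and

$$x=\sum_{i=1}^nZ(W_i),\qquad M=\sum_{i=1}^nZ(W_i)^2 .$$

For pass/fail scores with $n_+$ wins and $n_-$ losses, $x=n_+-n_-$ and $M=n_++n_-$. The sign-test $p$-value is $\pi=\mathbb P(\mathrm{Bin}(M,\frac12)\ge n_+)$.

Fix $K\ge1$ and $\alpha\in(0,1)$. In round $t$ after $p$ promotions, REUSE gives each comparison the budget

$$\delta_{t,p}=\frac{\alpha}{t(t+1)(p+1)(p+2)\binom{t-1}{p}K^{p+1}}. \tag{1}$$

For $c\in(0,1]$, let $L=L_{t,p}=\ln(2/\delta_{t,p}^{\,c})$. We study two gates. Each promotes a passing candidate whenever there is one.

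- The **sign gate with exponent $c$**, for pass/fail scores, passes a candidate if $\pi\le e^{-L}$.
- The **Bernstein gate with exponent $c$**, for bounded scores, passes a candidate if $x>h_L(M)$, where
$$h_L(M)=\tfrac{2L}{3}+\sqrt{\left(\tfrac{2L}{3}\right)^2+2L\,U_L(M)},\qquad U_L(M)=n\max\{v\le1:n\,\mathrm{kl}(M/n\,\|\,v)\le L\}.$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy. At $c=1$, these are the two promotion tests of REUSE with its default parameters. Lowering $c$ multiplies the detection threshold by $\sqrt c$ to first order, as enlarging the benchmark by a factor $1/c$ would.

Let $F_P$ be the number of false promotions among the first $P$ promotions, or among all promotions if there are fewer. Our objective is to compute the limit of

$$\mathrm{FPR}_P(c)=\sup\ \mathbb E[F_P]/P.$$

The supremum is over all sample sizes, task distributions, score functions of the appropriate type, and proposers satisfying Assumptions 1 and 2.

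### 2.2 The exact proportion of false promotions

The union bound of Sun et al. gives $\mathrm{FPR}_P(1)\to0$ for both gates. Our main result describes what happens below $c=1$.

**Theorem 1 (Exact cost of a discount).** *Fix $K\ge1$, $\alpha\in(0,1)$ and $c\in(0,1)$.*

*(a) For the sign gate, if $1/c$ is not an integer, then*
$$\lim_{P\to\infty}\mathrm{FPR}_P(c)=1-2^{-\lfloor1/c\rfloor}.$$

*(b) For the Bernstein gate, $\lim_{P\to\infty}\mathrm{FPR}_P(c)=1$.*

The next two subsections give the upper and lower bounds in stronger forms.

### 2.3 What a discounted gate still guarantees

Tests on the same data can be perfectly dependent, so in general many rejections are no more convincing than one. Consecutive pass/fail comparisons are constrained, because a task must be lost before it can be won again. The following result measures this constraint.

**Proposition 1 (Evidence in a chain of paired tests).** *Let $r\ge1$, $m=\lfloor\log_2r\rfloor+1$ and $0<\tau\le1/20$. Consider fixed pass/fail systems with $V(A_0)\ge V(A_1)\ge\cdots\ge V(A_r)$, and let $\pi_j$ be the $p$-value of $A_j$ against $A_{j-1}$ on $S$. There is a constant $C_r$, depending only on $r$, such that*

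$$\tau^m\ \le\ \sup\ \mathbb P(\pi_1\le\tau,\ldots,\pi_r\le\tau)\ \le\ C_r\,\tau^m\ln^{2r}(1/\tau),$$

*where the supremum is over $n$, $Q$ and all such chains.*

A run of $2^k$ false promotions therefore requires $k+1$ times as much overfitting as a single one. If $(k+1)c>1$, the decision history cannot supply that much.

**Theorem 2 (No long false runs).** *Let $k\ge1$ be an integer and $1/(k+1)<c\le1$. There is a constant $p_0=p_0(k,c)$ with the following property. Suppose scores are pass/fail, Assumptions 1 and 2 hold, and every promoted candidate satisfies $\pi\le\delta_{t,p}^{\,c}$. For each integer $q\ge p_0$, with probability at least $1-\alpha/(q+1)$, every $2^k$ consecutive promotions after the first $q$ include a genuine one.*

The constant $p_0$ does not depend on $n$, $K$ or $\alpha$, and the number of rounds is unlimited.

### 2.4 A matching proposer

The lower bound uses only three properties of the gate.

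**Definition 1 (Monotone gate).** Fix a horizon $T$ and $c\ge0$. A candidate submitted after $p$ promotions is *large* if $M\ge(p+1)\ln^2T$. Consider a gate that marks each candidate as passing or failing, promotes a passing one if there is one, and otherwise keeps the incumbent. It is *monotone with price $c$ on horizon $T$* if the following hold for large candidates in rounds $t\le T$.

- **(G1)** A candidate with $x\le0$ fails.
- **(G2)** A candidate with $x>\sqrt{2M(cp+5)\ln T}$ passes.
- **(G3)** If a candidate with statistics $(x,M)$ fails, then until the next promotion so does every later candidate with statistics $(x-z,M-z)$ for an integer $z\ge0$.

For pass/fail scores, (G3) says that a rejected record is not later accepted with the same losses and no additional wins. Subject to these conditions, the thresholds may be secret, random or data-dependent. Both gates with exponent $c$ are monotone with any price $c'>c$ once $T$ is large (Lemma A3).

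**Theorem 3 (Counter attack).** *Fix integers $k\ge1$ and $b\ge2$, and let $0\le c<1/k$. For every sufficiently large $P$, there are a horizon $T$ with $P\le T\le P^{O(1)}$ and a sample size $n_0=O(P^5)$ with the following property. For each $n\ge n_0$, there are a finite task distribution with scores in $\{0,\frac1{b-1},\ldots,1\}$, a deterministic decision-only proposer, and an event determined by $S$ of probability at least $1-1/P$.*

*On this event, against every monotone gate with price $c$ on horizon $T$, the proposer obtains $P$ promotions within $T$ rounds. The $j$-th of them is harmful whenever $j\ge\sqrt P$ and $b^k$ does not divide $j$.*

We describe the idea for pass/fail scores, where $b=2$. Each promotion identifies a *switch*: a change on one block of tasks that leaves the population value fixed but raises the benchmark score. After $p$ promotions, the switches together hold almost $p\ln T$ nats of spurious evidence. The gate asks for about $cp\ln T$, so the switches can be divided into $k$ groups, each sufficient to pass the test.

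A group that has been turned on must be turned off before it is used again, and this lowers the benchmark score. We give the groups geometrically increasing block sizes. Because the test normalizes by $\sqrt M$, all groups are equally convincing, yet turning on one group easily covers the loss from turning off all smaller ones. The groups therefore act as the digits of a binary counter, which can be incremented $2^k-1$ times between resets. Every increment also identifies a new switch, so the supply of spurious evidence keeps pace with the rising threshold.

## 3 Consequences for Promotion Rules

Theorem 1 gives the smallest exponent that is compatible with a target error proportion.

**Corollary 1 (Price of a target proportion).** *For $\eta\in[0,1)$, let*
$$c^\star(\eta)=\frac1{1+\lfloor\log_2\frac1{1-\eta}\rfloor}.$$
*For the sign gate, $\limsup_P\mathrm{FPR}_P(c)\le\eta$ if $c>c^\star(\eta)$ or $c=1$, and $\liminf_P\mathrm{FPR}_P(c)>\eta$ if $c<c^\star(\eta)$.*

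In particular, $c^\star(\eta)=1$ for all $\eta<1/2$. Keeping the false proportion below any such target costs as much, to first order, as excluding all false promotions.

The Bonferroni baseline made no false promotion in the experiments of Sun et al. Its worst case is at the other extreme.

**Corollary 2 (Bonferroni gates).** *Fix $K$, $\alpha<1/2$ and $\eta>0$. There are a horizon $T$, a pass/fail benchmark and a decision-only proposer with the following property. If candidates are tested by the one-sided sign or McNemar test at level $\alpha$ or $\alpha/(TK)$, then with probability at least $1-\eta$, promotions occur and at least a fraction $1-\eta$ of them are harmful.*

| Promotion rule | Scores | Limiting worst-case false proportion |
|---|---|---|
| REUSE, $c=1$ | pass/fail or bounded | $0$ |
| Sign gate, $1/2<c<1$ | pass/fail | $1/2$ |
| Sign gate, $1/3<c<1/2$ | pass/fail | $3/4$ |
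| Sign gate, $1/4<c<1/3$ | pass/fail | $7/8$ |
| Bonferroni or uncorrected test | pass/fail | $1$ |
| Bernstein gate, any $c<1$ | bounded | $1$ |

## 4 Related Work

**History counting and its lower bounds.** Union bounds over transcripts appear in the description-length arguments of Dwork et al. (2015) and in the Ladder of Blum and Hardt (2015). Renggli et al. (2019) and Feng et al. (2022) use them to approve model updates. The closest work is Sun et al. (2026), whose model and gates we study. Their attack attaches neutral probes to genuine gains and then combines the selected probes. Combining selected random probes goes back to Blum and Hardt (2015), and raising an offset until the mechanism responds is due to Hardt (2017). We use these ideas. Our additions are the counter and the use of false promotions to select further probes.

**Adaptive data analysis and holdout reuse.** Hardt and Ullman (2014) and Steinke and Ullman (2015) bound the number of adaptive queries that a mechanism can answer. Allouah and Duchi (2026) transfer such bounds to benchmarks with several criteria. These results concern accuracy over a whole interaction, and do not determine the proportion of false promotions at a given threshold. In the other direction, noise improves on transcript counting (Hardt, 2017), and Gribelyuk et al. (2026) reach nearly optimal sample complexity by combining noise with reweighting. Such mechanisms need not satisfy (G3), and our lower bound does not apply to them.

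**Multiple testing and e-values.** Proposition 1 uses the betting statistics $\prod_i(1+\lambda Z(W_i))$ (Waudby-Smith and Ramdas, 2024). E-values may be multiplied when they are independent or sequential (Vovk and Wang, 2021), or suitably negatively dependent (Chi et al., 2022). These conditions can fail in a chain, where steps $j$ and $j+2$ may be identical. We show that the product is still valid when the bets are unimodal along the chain. A related property of paths in the Boolean cube, that squared Euclidean distance grows at most additively, underlies the chaining argument of Arora, Rao and Vazirani (2009). Our choice of unimodal bets follows a deep branch of a Cartesian tree (Vuillemin, 1980).

## 5 Discussion

Among monotone gates, the history correction of REUSE is optimal to first order on pass/fail benchmarks. This remains true when the goal is weakened to any false proportion below one half. Pass/fail scores do give a discounted gate some protection that general bounded scores do not, and the staircase measures that protection exactly.

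The results are worst-case and asymptotic in the number of promotions, and we have not optimized the constants. They count errors without weighting them by size, and the harmful steps in our construction are small. Our proposer uses polynomially many rounds, whereas the bounded-score attack of Sun et al. also covers much shorter horizons. Finally, at $c=1/m$ with integer $m\ge2$, our bounds place the limit points of $\mathrm{FPR}_P(c)$ in $[1-2^{-(m-1)},\,1-2^{-m}]$. The value at these isolated exponents remains open.

## A Proofs and Additional Theory

### A.1 Binomial estimates

Let $\bar\Phi$ be the standard normal upper tail. For $\lambda\in[0,1]$, define

$$\kappa(\lambda)=\mathrm{kl}\left(\tfrac{1+\lambda}2\,\Big\|\,\tfrac12\right)=\sum_{i\ge1}\frac{\lambda^{2i}}{2i(2i-1)} .$$

Then $\lambda^2/2\le\kappa(\lambda)\le\lambda^2$, and $\kappa(\lambda)\sim\lambda^2/2$ as $\lambda\to0$. For integers $0<x\le M$ of equal parity,

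$$\bar\Phi\left(\sqrt{2M\kappa(x/M)}\right)\le\mathbb P\left(\mathrm{Bin}(M,\tfrac12)\ge\tfrac{M+x}2\right)\le e^{-x^2/(2M)}. \tag{2}$$

The right side is Hoeffding's inequality. The left side is the inequality of Zubkov and Serov (2013) when $x<M$, and follows from $\bar\Phi(z)\le e^{-z^2/2}$ when $x=M$.

If $Y$ is binomial with mean $\mu$, then for $y>0$,

$$\mathbb P\left(|\sqrt Y-\sqrt\mu|>\sqrt y\right)\le2e^{-y}. \tag{3}$$

Indeed, the Chernoff bound for either tail at $z$ has exponent at least $z\ln(z/\mu)-z+\mu$. This is at least $(\sqrt z-\sqrt\mu)^2$ because $\ln(z/\mu)\ge2(1-\sqrt{\mu/z})$.

### A.2 Unimodal bets along a chain

A sequence is *unimodal* if it is nondecreasing up to some index and nonincreasing from that index on.

**Lemma A1 (Product inequality).** *Let $s_0,\ldots,s_r\in\{0,1\}$ and $z_j=s_j-s_{j-1}$. For every unimodal $w\in[0,1]^r$,*
$$\prod_{j=1}^r(1+w_jz_j)\le1+\sum_{j=1}^rw_jz_j .$$

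*Proof.* Order the indices by starting at a mode of $w$ and repeatedly adding the adjacent index of larger weight. In this order the weights are nonincreasing, and every initial segment is an interval. The sum of $z_j$ over an interval telescopes, so it lies in $\{-1,0,1\}$.

Discard the indices with $z_j=0$. We are left with weights $a_1\ge a_2\ge\cdots$ and signs $\epsilon_1,\epsilon_2,\ldots$ whose partial sums lie in $\{-1,0,1\}$. Hence $\epsilon_{2i}=-\epsilon_{2i-1}$. If the number of terms is odd, complete the last pair with a term of weight zero.

We induct on the number of pairs, the empty case being trivial. Let $\Sigma=\sum_{i\ge3}\epsilon_ia_i$. Then
$$|\Sigma|\le\sum_{i\ge2}(a_{2i-1}-a_{2i})\le a_2.$$
The first two factors are nonnegative, so by induction the product is at most

$$(1+\epsilon_1a_1)(1-\epsilon_1a_2)(1+\Sigma)=1+\epsilon_1(a_1-a_2)+\Sigma+\big[\epsilon_1(a_1-a_2)\Sigma-a_1a_2(1+\Sigma)\big].$$

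The bracket is at most $(a_1-a_2)a_2-a_1a_2(1-a_2)=-a_2^2(1-a_1)\le0$. ∎

**Lemma A2 (Unimodal minorant).** *Let $r\ge2^{m-1}$ and $\lambda\in[0,1]^r$. There is a unimodal $w$ such that $\min_l\lambda_l\le w_j\le\lambda_j$ for every $j$, and $w_j=\lambda_j$ for at least $m$ indices.*

*Proof.* Let $\lambda_i$ be a smallest entry. For $m=1$, take $w\equiv\lambda_i$. For $m>1$, one side of $i$ contains at least $\lfloor r/2\rfloor\ge2^{m-2}$ indices. Apply the induction hypothesis on that side, and set $w_j=\lambda_i$ everywhere else. The inductive values are at least $\lambda_i$, so $w$ is unimodal. The index $i$ supplies one more equality. ∎

### A.3 Proof of Proposition 1

**Upper bound.** Define $G$ by $\bar\Phi(\sqrt{2G})=\tau$. Since $\tau\le1/20$, we have $1\le G\le\ln(1/\tau)$. The Mills ratio bound $\bar\Phi(z)\ge\frac{z}{1+z^2}\frac{e^{-z^2/2}}{\sqrt{2\pi}}$ gives

$$e^{-G}\le6\tau\sqrt G. \tag{4}$$

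Let $Z_j,x_j,M_j$ refer to the comparison of $A_j$ with $A_{j-1}$. For $\lambda\in[0,1]$, put

$$f_j(\lambda)=\sum_{i=1}^n\ln\big(1+\lambda Z_j(W_i)\big)=\frac{M_j+x_j}2\ln(1+\lambda)+\frac{M_j-x_j}2\ln(1-\lambda),$$

with $0\ln0=0$. This function is concave and vanishes at zero.

*Step 1: a rejection yields a successful bet.* Suppose $\pi_j\le\tau$. Then $x_j>0$, and (2) gives $M_j\kappa(x_j/M_j)\ge G$. In particular, $M_j\ge G$. Choose $\lambda_j^*\le x_j/M_j$ with $M_j\kappa(\lambda_j^*)=G$. Then

$$\sqrt{G/M_j}\le\lambda_j^*\le\sqrt{2G/M_j},\qquad f_j(\lambda_j^*)\ge M_j\kappa(\lambda_j^*)=G. \tag{5}$$

*Step 2: the bet can be taken from a small fixed grid.* By (3), outside an event of probability at most $2re^{-mG}$, we have $|\sqrt{M_j}-\sqrt{\mathbb EM_j}|\le\sqrt{mG}$ for all $j$. Suppose that this holds and that all $r$ tests reject. Define the deterministic numbers

$$u_j=\max\left\{\sqrt G,\ \sqrt{\mathbb EM_j}-\sqrt{mG}\right\},\qquad \underline\lambda_j=\frac{\sqrt G}{u_j+2\sqrt{mG}} .$$

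Then $u_j\le\sqrt{M_j}\le u_j+2\sqrt{mG}$, so (5) gives

$$\underline\lambda_j\le\lambda_j^*\le\sqrt2\,(1+2\sqrt m)\,\underline\lambda_j\le e^{2m}\underline\lambda_j .$$

Let $\Lambda_j$ consist of the numbers $\underline\lambda_je^{i/G}\le1$ with integer $0\le i\le2mG$. It has at most $3mG$ elements. Round $\lambda_j^*$ down to $\lambda_j\in\Lambda_j$. By concavity,

$$f_j(\lambda_j)\ge e^{-1/G}G\ge G-1\qquad\text{for all }j. \tag{6}$$

*Step 3: multiply the bets.* Fix $\lambda\in\Lambda_1\times\cdots\times\Lambda_r$, and let $w$ be given by Lemma A2. If (6) holds, concavity gives $f_j(w_j)\ge0$ for every $j$, and $f_j(w_j)\ge G-1$ for at least $m$ indices. Thus $\sum_jf_j(w_j)\ge m(G-1)$.

On the other hand, independence of the tasks and Lemma A1 give

$$\mathbb E\,e^{\sum_jf_j(w_j)}=\Big(\mathbb E\prod_j\big(1+w_jZ_j(W)\big)\Big)^n\le\Big(1+\sum_jw_j\,\Delta(A_j,A_{j-1})\Big)^n\le1.$$

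By Markov's inequality, (6) has probability at most $e^{-m(G-1)}$ for this $\lambda$. Summing over the grid,

$$\mathbb P(\pi_1\le\tau,\ldots,\pi_r\le\tau)\le\big(2r+e^m(3mG)^r\big)e^{-mG}.$$

The upper bound follows from (4), $m\le r$ and $G\le\ln(1/\tau)$.

**Lower bound.** Fix $\Gamma>1$. A task belongs to region $i\in\{1,\ldots,m\}$ with probability proportional to $\Gamma^{2i}$, and carries an independent fair sign $g$. In region $i$, system $A_j$ passes when $g=+1$ if the $i$-th least significant binary digit of $j$ is 1, and passes when $g=-1$ otherwise. Every system has value $1/2$.

Since $r<2^m$, the lowest nonzero digit of each $j\in\{1,\ldots,r\}$ has some position $i\le m$. As $n\to\infty$, jointly over $j$,

$$\frac{x_j}{\sqrt{M_j}}\ \xrightarrow{d}\ \frac{\Gamma^iX_i-\sum_{l<i}\Gamma^lX_l}{\big(\sum_{l\le i}\Gamma^{2l}\big)^{1/2}},$$

where $X_1,\ldots,X_m$ are independent standard normals. Also $\pi_j-\bar\Phi(x_j/\sqrt{M_j})\to0$ in probability. As $\Gamma\to\infty$, the displayed limit tends to $X_i$. The supremum is therefore at least $\mathbb P(\bar\Phi(X_i)<\tau\text{ for all }i)=\tau^m$. ∎

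### A.4 Proof of Theorem 2

Let $r=2^k$, and choose $\mu$ with $1/c<\mu<k+1$. By Proposition 1, there is $C\ge1$ such that a fixed chain of $r$ non-improving steps passes all its tests at level $\tau$ with probability at most $C\tau^\mu$, for every $\tau\in(0,1]$. Put
$$\theta=\frac1{c\mu}\in(0,1),\qquad \beta=c(1-\theta)>0.$$

Condition on $\xi$. A *window* is a hypothetical decision history that ends in a promotion and contains at least $q+r$ promotions, with its last $r$ promotions marked. Suppose the first marked promotion occurs in round $t$ after $p\ge q$ promotions, and $g$ rejections lie between the marked promotions. The last one then occurs in round $t'=t+g+r-1$ after $p'=p+r-1$ promotions. The number of windows with given $(t,p,g)$ is at most

$$\binom{t-1}pK^{p+r}(g+1)^r. \tag{7}$$

By Assumptions 1 and 2, each window determines a chain of $r$ comparisons that does not depend on $S$. We do not condition on the history being realized. Call the window *bad* if all $r$ comparisons have $\Delta\le0$ and each meets the $p$-value requirement for its round. Any realized run of $r$ false promotions after the first $q$ produces a bad window.

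The budgets (1) decrease along every history. Hence a window is bad with probability at most $C\delta_{t,p}^{\,c\mu}$. By validity of the last sign test alone, this probability is also at most $\delta_{t',p'}^{\,c}$. Taking the geometric mean with weights $\theta$ and $1-\theta$ gives

$$\mathbb P(\text{bad})\le C\,\delta_{t,p}\,\delta_{t',p'}^{\,\beta}\le C\,\delta_{t,p}\left[(p+1)\binom{p+g}pK^p\right]^{-\beta}. \tag{8}$$

The last step uses $p'\ge p$ and $t'-1-p'\ge g$. By (1), (7) and (8), the probability that some window is bad is at most

$$\sum_{t\ge1}\sum_{p\ge q}\frac{\alpha\,\Psi(p)}{t(t+1)(p+1)(p+2)},\qquad \Psi(p)=\frac{CK^{r-1-\beta p}}{(p+1)^\beta}\sum_{g\ge0}(g+1)^r\binom{p+g}p^{-\beta}.$$

Let $p_1=\lceil(r+2)/\beta\rceil$. For $p\ge p_1$, we have $K^{r-1-\beta p}\le1$ and $\binom{p+g}p\ge(g+1)^{p_1}/p_1!$. Therefore

$$\Psi(p)\le C\left(\frac{p_1!}{p+1}\right)^\beta\sum_{g\ge0}(g+1)^{-2}.$$

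This is at most 1 for all $p\ge p_0$, where $p_0$ depends only on $k$ and $c$. For $q\ge p_0$, the double sum is then at most $\alpha/(q+1)$. Integrating over $\xi$ completes the proof. ∎

### A.5 Lower bound for monotone gates

#### A.5.1 Gates in the class

**Lemma A3 (Monotonicity).** *Let $0<c\le1$ and $c'>c$. For all sufficiently large $T$, uniformly in $n$, the sign and Bernstein gates with exponent $c$ are monotone with price $c'$ on horizon $T$. For pass/fail scores, the sign test and the McNemar test $\bar\Phi(x/\sqrt M)$, at any constant level in $[T^{-5},1/2)$, are monotone with price 0.*

*Proof.* By (1), uniformly over $p<t\le T$,

$$L_{t,p}\le\ln2+c\left[\ln\tfrac K\alpha+4\ln(T+1)+p\ln(KT)\right]\le(1+o(1))(cp+4)\ln T. \tag{9}$$

For fixed $p$, the quantity $L_{t,p}$ increases with $t$.

For the sign gate, $x\le0$ implies $\pi\ge1/2>e^{-L}$, which gives (G1). Condition (G2) follows from (2) and (9). Replacing $(x,M)$ by $(x-z,M-z)$ leaves $n_-$ unchanged and cannot decrease $\pi=\mathbb P(\mathrm{Bin}(M,\frac12)\le n_-)$. This gives (G3).

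The same argument applies at a constant level. For McNemar's test, use $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$, and note that $(x-z)/\sqrt{M-z}$ decreases in $z$ because $x\le M$.

For the Bernstein gate, (G1) is immediate. The inequality $\mathrm{kl}(u\|v)\ge(v-u)^2/(2v)$ for $v\ge u$ gives $U_L(M)\le M+\sqrt{2ML}+2L$. For large candidates, $L/M\to0$ uniformly by (9), so

$$h_L(M)\le(1+o(1))\sqrt{2LM}\le M. \tag{10}$$

Together with (9), this gives (G2).

Joint convexity of $\mathrm{kl}$ makes $U_L$ concave, and hence $h_L$ is concave and nonnegative. Suppose a later large candidate $(x-z,M-z)$ passes with parameter $L'\ge L$. By concavity and (10),

$$h_L(M)\le\frac{M}{M-z}\,h_L(M-z)\le h_L(M-z)+z\le h_{L'}(M-z)+z<x.$$

Thus $(x,M)$ passes with parameter $L$, which proves (G3). ∎

#### A.5.2 Model and proposer

Fix $k,b,c$ as in Theorem 3. Choose $\varepsilon\in(0,1/3)$ and integers $\Gamma,C$ such that

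$$(1+\varepsilon)\sqrt{ck}<1-3\varepsilon,\qquad \Gamma\ge1+\frac{2(b-1)}\varepsilon,\qquad C\ge\frac5\varepsilon. \tag{11}$$

All asymptotic notation below refers to $P\to\infty$ with these constants fixed, uniformly in $n$ and in the stage. Set

$$N=P^C,\qquad a=\sqrt{2\ln N},\qquad \sigma_i=\Gamma^iP^2\quad(1\le i\le k),\qquad J=4\sigma_k^2,\qquad T=P(J+1)N.$$

Since $T=O(P^{C+5})$, for large $P$ we have

$$T\le N^2,\qquad 2\ln T\le(1+\varepsilon+o(1))\,a^2. \tag{12}$$

**Tasks.** Let $n\ge n_0=7P\sigma_k^2$. A task consists of a uniformly random *site* in $\{1,\ldots,n\}$ and independent fair signs $g_{u,\ell}$ for $0\le u\le J$ and $1\le\ell\le N$.

The proposer works in stages $j=1,\ldots,P$. Stage $j$ has a *class* $i(j)\in\{1,\ldots,k\}$ with $i(j)\equiv j\pmod k$. It also has three intervals of sites:

- a probe block $E_j$ of size $\sigma_{i(j)}^2$;
- a penalty block $H_j$ of size $2\sigma_k^2$;
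- a ramp $R_j$ of size $J$, whose first $u$ sites are denoted $R_j^u$.

All these intervals are disjoint and lie in $\{1,\ldots,n_0\}$. The initial system scores 1 on the penalty blocks and 0 elsewhere.

**Switches.** Stage $e$ will select one sign coordinate, denoted $g^{(e)}$. From then on, $E_e$ is a switch of class $i(e)$. In *position* $d\in\{0,\ldots,b-1\}$, its score is

$$\frac12+\left(\frac d{b-1}-\frac12\right)g^{(e)}.$$

This lies in $\{0,\frac1{b-1},\ldots,1\}$ and has mean $1/2$ in every position.

**The proposer.** In stage $j$, let $j_0=b^k\lfloor j/b^k\rfloor$. For $u=0,\ldots,J$ in increasing order, and within each $u$ for $\ell=1,\ldots,N$, submit $K$ copies of the following modification of the incumbent.

1. Put each switch $E_e$ with $e<j_0$ in the position given by the $i(e)$-th least significant base-$b$ digit of $j$. Leave the other switches unchanged.
2. Change the score on $H_j$ from 1 to 0.
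3. Change the score on $R_j^u$ from 0 to 1.
4. Change the score on $E_j$ from 0 to $\mathbf 1\{g_{u,\ell}=+1\}$.

The stage ends at the first promotion. Set $g^{(j)}=g_{u,\ell}$ for the promoted pair, so that $E_j$ becomes a switch in position $b-1$. After stage $P$, or if a stage runs out of candidates, submit only copies of the incumbent. This proposer satisfies Assumptions 1 and 2, and its stages take at most $T$ rounds.

#### A.5.3 A typical evaluation set

Let $\nu(I)$ count the evaluation tasks whose site lies in $I$. Let $X_{j,u,\ell}$ be the sum of $g_{u,\ell}$ over the evaluation tasks in $E_j$.

**Lemma A4 (Good event).** *For large $P$, with probability at least $1-1/P$, the following hold.*

*(i) $|\nu(I)-|I||\le3\sqrt{|I|}\ln^2P$ for every interval $I\subseteq\{1,\ldots,n_0\}$.*

*(ii) $|X_{j,u,\ell}|\le2a\sigma_{i(j)}$ for all $j,u,\ell$.*

*(iii) $\max_\ell X_{j,u,\ell}\ge(1-\varepsilon)a\sigma_{i(j)}$ for all $j,u$.*

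*Proof.* The count $\nu(I)$ is binomial with mean $|I|$. By (3) with $y=\ln^2P$, property (i) fails with probability at most $2n_0^2e^{-\ln^2P}$.

Condition on sites satisfying (i). Each $X_{j,u,\ell}$ is then a sum of $\nu(E_j)=(1+o(1))\sigma_{i(j)}^2$ independent fair signs. By Hoeffding's inequality and (12), property (ii) fails with probability at most $2TN^{-4+o(1)}\le1/N$.

Since $a=o(\sigma_1)$, the lower bound in (2) gives

$$\mathbb P\left(X_{j,u,\ell}\ge(1-\varepsilon)a\sigma_{i(j)}\right)\ge\bar\Phi\big((1-\varepsilon+o(1))a\big)=N^{-(1-\varepsilon)^2+o(1)}\ge N^{-1+\varepsilon}.$$

For fixed $j,u$, these events are independent over $\ell$. Hence (iii) fails with probability at most $P(J+1)e^{-N^\varepsilon}$. The three bounds sum to $o(1/P)$. ∎

#### A.5.4 Proof of Theorem 3

Fix an evaluation set satisfying Lemma A4, and any monotone gate with price $c$ on horizon $T$. The rest of the argument is deterministic. We analyze the stages in order, so stage $j$ begins after $p=j-1$ promotions.

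Let $Y_e$ be the sum of $g^{(e)}$ over the evaluation tasks in $E_e$. Changing the position of this switch by $d$ contributes $dY_e/(b-1)$ to $x$, contributes $d^2\nu(E_e)/(b-1)^2$ to $M$, and contributes nothing to $\Delta$.

Let $D_j$ and $M_j^{\mathrm{sw}}$ be the total contributions of the switches to $x$ and $M$ in stage $j$. They do not depend on $(u,\ell)$. By (ii),
$$|D_j|\le2Pa\sigma_k=o(P^4).$$
The candidate $(u,\ell)$ has

$$x=D_j-\nu(H_j)+\omega_{u,\ell},\qquad M=M_j^{\mathrm{sw}}+\nu(H_j)+\omega_{u,\ell}, \tag{13}$$

where $\omega_{u,\ell}=\nu(R_j^u)+\frac12\big(\nu(E_j)+X_{j,u,\ell}\big)$ counts its wins on the ramp and the probe block. By (i) and (ii), its population gain satisfies

$$n\Delta=u-2\sigma_k^2+\tfrac12\sigma_{i(j)}^2,\qquad x=n\Delta+D_j+O(P^2\ln^2P). \tag{14}$$

Also $P^4\le\nu(H_j)\le M=O(P^5)$. In particular, every candidate of the stage is large.

*Step 1: the stage ends with a promotion at some $u\ge1$.* At $u=0$, we have $n\Delta\le-\frac32\sigma_k^2$. Then $x<0$ by (14), and all candidates fail by (G1).

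At $u=J$, we have $n\Delta\ge2\sigma_k^2$, so $x\ge P^4$. The threshold in (G2) is $O(P^3\sqrt{\ln P})$. A promotion therefore occurs at or before $u=J$.

*Step 2: the new switch is overfitted.* Let $(u,\ell)$ be the promoted pair. Every candidate $(u-1,\ell')$ failed earlier against the same incumbent. By (G3) and (13), $\omega_{u,\ell}>\omega_{u-1,\ell'}$ for all $\ell'$.

By (i), one site of the ramp contains at most $4\ln^2P$ evaluation tasks. Using (iii), we obtain

$$Y_j=X_{j,u,\ell}\ge\max_{\ell'}X_{j,u-1,\ell'}-8\ln^2P\ge(1-2\varepsilon)a\sigma_{i(j)}. \tag{15}$$

This holds whether the promotion is genuine or false.

*Step 3: counter increments are harmful.* Suppose $j\ge\sqrt P$ and $b^k\nmid j$. Let $i\le k$ be the position of the lowest nonzero base-$b$ digit of $j$.

Stages $j-1$ and $j$ have the same value of $j_0$. Among the switches with $e<j_0$, those of class $i$ therefore move up one position, and those of smaller class move from $b-1$ to 0. No other switch moves. Each class has $j/k+O(1)$ switches with $e<j_0$.

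Put
$$\Theta=\frac{a\sigma_i\,j}{(b-1)k},$$
and note that $P^2\ln^2P=o(\Theta)$. Apply (15) to class $i$ and (ii) to the smaller classes. Since $\sum_{l<i}\sigma_l\le\sigma_i/(\Gamma-1)$, the choice of $\Gamma$ in (11) gives

$$D_j\ge(1-o(1))\,\frac{a\sigma_ij}k\left[\frac{1-2\varepsilon}{b-1}-\frac2{\Gamma-1}\right]\ge(1-3\varepsilon-o(1))\,\Theta. \tag{16}$$

By (i), every candidate in this stage has

$$M\le(1+o(1))\frac{\sigma_i^2j}k\left[\frac1{(b-1)^2}+\frac1{\Gamma^2-1}\right]+O(P^4)\le(1+\varepsilon+o(1))\frac{\sigma_i^2j}{(b-1)^2k}.$$

Combining this with (12) and $cp+5=(c+o(1))j$, the threshold in (G2) satisfies

$$\sqrt{2M(cp+5)\ln T}\le\big((1+\varepsilon)\sqrt{ck}+o(1)\big)\,\Theta. \tag{17}$$

Let $u^*$ be the largest ramp position with $\Delta<0$. At that position $n\Delta\ge-1$. By (14) and (16), every candidate there has $x\ge(1-3\varepsilon-o(1))\Theta$. By (11) and (17), any such candidate passes if it is submitted.

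The stage therefore ends at some $u\le u^*$. Since $\Delta$ increases with $u$, the promoted candidate has $\Delta<0$. ∎

### A.6 Proofs of Theorem 1 and its corollaries

**Upper bounds.** Suppose $c>1/(k+1)$, and apply Theorem 2 with $q=\lceil\sqrt P\rceil$. Divide the promotions after the first $q$ into consecutive groups of size $2^k$. On the event of that theorem, each complete group contains a genuine promotion. Hence

$$\mathbb E F_P\le(1-2^{-k})P+q+2^k+\frac{\alpha P}{q+1}.$$

For the sign gate, this proves

$$c>\tfrac1{k+1}\quad\Longrightarrow\quad\limsup_P\mathrm{FPR}_P(c)\le1-2^{-k}. \tag{18}$$

At $c=1$, either gate passes a fixed non-improving candidate with probability at most $\delta_{t,p}$ (Sun et al., 2026, Appendices A.1 and A.2). Their union bound, restricted to $p\ge q$, totals at most $\alpha/(q+1)$. Thus $\mathbb EF_P\le q+\alpha P/(q+1)$, and $\mathrm{FPR}_P(1)\to0$.

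**Lower bounds.** Suppose $c<1/k$, and choose $c'\in(c,1/k)$. By Lemma A3 and Theorem 3 with price $c'$, there is a proposer for which, with probability at least $1-1/P$,

$$F_P\ge(1-b^{-k})P-\sqrt P.$$

Taking $b=2$ gives, for the sign gate,

$$c<\tfrac1k\quad\Longrightarrow\quad\liminf_P\mathrm{FPR}_P(c)\ge1-2^{-k}. \tag{19}$$

*Proof of Theorem 1.* For part (a), apply (18) and (19) with $k=\lfloor1/c\rfloor$. For part (b), take $k=1$. The lower limit for the Bernstein gate is at least $1-1/b$ for every $b\ge2$, so the limit is 1. ∎

*Proof of Corollary 1.* Let $k=\lfloor\log_2\frac1{1-\eta}\rfloor$, so that $1-2^{-k}\le\eta<1-2^{-(k+1)}$. The upper bound follows from (18) when $k\ge1$, and from the case $c=1$ when $k=0$. The lower bound is (19) with $k+1$ in place of $k$. ∎

*Proof of Corollary 2.* For large $T$, both $\alpha$ and $\alpha/(TK)$ lie in $[T^{-5},1/2)$. By Lemma A3, these gates are monotone with price 0. Apply Theorem 3 with $c=0$, $b=2$, an integer $k$ with $2^{-k}\le\eta/2$, and $P$ sufficiently large. Copies of the incumbent never pass these tests, so on the event of that theorem there are exactly $P$ promotions. At least $(1-2^{-k})P-\sqrt P\ge(1-\eta)P$ of them are harmful. ∎
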